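# LEARNING WITHOUT A REGRET BOUND: EXACT LIMITS ON EXCESS DISCLOSURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecast with a known bound on its regret can be randomized so that it discloses little beyond the true class probabilities. We ask whether a learning algorithm can do without such a bound, for binary labels and arbitrary randomized representations. With one label per record and a nonatomic record distribution, it cannot. For every universally consistent learner and every fair sensitive bit, there is a population in which the bit is independent of the true probabilities, yet is recovered with accuracy tending to one along a subsequence of sample sizes. For every closed convex model, we determine the smallest worst-case limit superior of excess disclosure among consistent learners. It equals the fraction of records that must be discarded to make the model compact. Disclosure can therefore vanish throughout such a model exactly when a vanishing uniform regret bound exists. A second, conditionally independent label on a growing number of records removes this obstacle. With $n$ such records, the optimal balance of regret and certified disclosure has order $n^{-1/6}$, and we find its limiting distribution. This last result assumes a sufficiently accurate forecast, and true probabilities that are bounded away from zero and one and have a lower semicontinuous density.

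## 1 INTRODUCTION

A representation trained for one task often reveals attributes that the task does not need. Song & Shmatikov (2020) call this *overlearning* and argue from experiments that it can be intrinsic to learning. Stadler et al. (2024) prove an impossibility theorem when disclosure is measured against the task label. Optimal probabilistic prediction, however, requires the true conditional probabilities, or *population posterior*, and these can be more revealing than the label.

Anonymous (2026) measures disclosure against the posterior and reaches a more hopeful conclusion. If a binary forecast has log-loss regret at most $\epsilon$, suitable noise brings both output regret and excess disclosure to about $(\epsilon/12)^{1/3}$. Since universally consistent forecasts exist (Stone, 1977), it appears that enough data should remove both costs. But the noise level depends on $\epsilon$, and $\epsilon$ depends on the unknown Bayes risk. That paper notes that it cannot certify its medical releases for this reason. One might hope to choose the noise from data, to reduce it very slowly, or to replace it with a learned representation.

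We show that none of these approaches works on all populations. Suppose that labels are binary, each record has one label, and the record distribution has no atoms. Fix a fair sensitive bit and tell the learner which bit it is. If the learner is universally consistent, there is a population in which the bit is independent of the posterior, but the learned release identifies it almost perfectly at infinitely many sample sizes.

Our main theorem determines which modeling assumptions prevent overlearning. For a closed convex class of posteriors, the worst-case limit superior of excess disclosure can be reduced to a number $\kappa$ and no further. This number is the least fraction of records that must be removed for the class to be compact. It is zero exactly when some forecast has a vanishing regret bound valid over the whole class. In convex models, the assumption used by Anonymous (2026) is thus necessary for every method, even for a guarantee that is asymptotic and holds separately for each population.

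The obstacle comes from observing each record's label only once. With two conditionally independent labels on $n$ records, both costs can vanish on every population, however slowly $n$ grows. We also determine the cost of certifying disclosure from these pairs. Under the regularity and accuracy conditions of Section 4.2, the optimal procedure acts as if $\epsilon$ were $(G+z_\alpha)_+/(2\sqrt n)$, where $G$ is standard normal and $z_\alpha$ is the normal quantile for the confidence level.

## 2 LEARNING AND DISCLOSURE

### 2.1 Records, encoders, and learners

A record $X$ has law $\mu$ on a standard Borel space, and its label $Y$ is binary. We fix $\mu$ and let the learner know it. A population is then specified by $f(x)=P(Y=1\mid X=x)$, and its posterior is $Q^\star=f(X)$. Norms of functions refer to $\mu$.

An *encoder* $K$ is a Markov kernel from records to a standard Borel space. It produces a release $R\sim K_X$. Randomized forecasts, learned features, and features edited to erase an attribute are all encoders. We give the recipient the best decoder for the population, so that *regret* is

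$$U(K,f)=\mathbb E\,\mathrm{kl}\big(Q^\star\,\big\|\,\mathbb E[Q^\star\mid R]\big).\tag{1}$$

Here $\mathrm{kl}$ is binary relative entropy in nats.

A *learner* maps $N$ independent labeled records and a random seed measurably to an encoder $K_N$. Regret and disclosure concern a fresh record, with $K_N$ fixed and public. The symbols $\mathbb E_f$ and $P_f$ average over training. The learner is *consistent at $f$* if $\mathbb E_fU(K_N,f)\to0$, and *universally consistent* if this holds at every $f$.

### 2.2 Excess disclosure

For an attribute $S$ and a payoff $u(s,a)\in[0,1]$, the value of observing $Z$ is $V_u(S;Z)=\sup_g\mathbb E\,u(S,g(Z))$. We will need baselines other than $Q^\star$. Let $Q\in[0,1]$ be jointly distributed with $X$ and independent of $R$ given $X$. Define

$$L(K,Q)=\sup_{C,u}\big[V_u(S;R)-V_u(S;Q)\big],\qquad S=(C(X),Q),\tag{2}$$

where $C$ takes finitely many values and $u$ has finitely many actions. Countably many problems and rules suffice in these suprema, so $L(K_N,Q)$ is a random variable.

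The *excess disclosure* is $L(K,f)=L(K,f(X))$. This is the quantity of Anonymous (2026), maximized over all attributes and all payoffs with finitely many actions. Indeed, any payoff can be replaced by its conditional expectation given $X$ and then approximated by a simple function.

Our lower bounds use only these finite problems. Our upper bounds hold for arbitrary action spaces and use the simulation argument of that paper. If $R$ is $\vartheta(q(X))$ plus uniform noise on $[-\tau,\tau]$, an observer of the posterior can add the same noise to $\vartheta(Q^\star)$. Bounding the total variation between the two outputs gives

$$L(K,f)\le\mathbb E\min\left\{1,\frac{|\vartheta(q(X))-\vartheta(f(X))|}{2\tau}\right\}.\tag{3}$$

### 2.3 Latent posteriors and certificates

Suppose each record receives an unobserved probability $Q$, drawn at random given $X$, and its labels are Bernoulli($Q$). We call $Q$ a *latent posterior*. With one label per record, the data depend only on $\mathbb E[Q\mid X]$. If $\mu$ has no atoms, rapidly oscillating functions of $X$ imitate any latent posterior (Lemma A2). A guarantee for all populations must therefore cover latent posteriors as well.

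A *certificate* is a number $c$ that the learner outputs along with $K$. It has *level $\alpha$* if $P_f\{L(K,f)>c\}\le\alpha$ for every $f$. Write $Y_f$ for the fresh record's label under $f$.

**Proposition 1 (Single labels certify only the label baseline).** *Let $\mu$ be nonatomic. For every sample size, learner, and certificate,*

$$\sup_fP_f\{L(K,f)>c\}=\sup_fP_f\{L(K,Y_f)>c\}.$$

*In particular, whenever both classes have positive probability, a level-$\alpha$ certificate satisfies*

$$c\ge\tfrac12\,\mathbb E\min\{Q^\star,1-Q^\star\}\cdot\mathrm{TV}(P_{R\mid Y=1},P_{R\mid Y=0})$$

*with probability at least $1-\alpha$.*

The label is itself a latent posterior, and no sample can exclude it. Thus, when the Bayes error is positive, a small certificate requires a release that barely separates the classes. Appendix A.2 gives the proof. The proposition leaves open whether disclosure can vanish without being certified, which is the subject of the next section.

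## 3 EXACT LIMITS WITH ONE LABEL PER RECORD

### 3.1 A bit that every consistent learner reveals

Let $S=S(X)$ be a fair bit. Let $\mathcal G$ be the set of $f$ for which $f(X)$ is uniform on $[1/4,3/4]$ and independent of $S$. In these populations, the posterior and label together are independent of the bit.

**Theorem 2 (Unavoidable overlearning).** *Let $\mu$ be nonatomic, and let a learner be consistent at every $f$ with finitely many values in $[1/4,3/4]$. For every $f$ in a dense $G_\delta$ subset of $\mathcal G\subset L^1(\mu)$, there is a set $\mathcal N$ of sample sizes with upper density one and the following property. For every finite-valued $C$, the expected optimal accuracy of guessing $C(X)$ from the release tends to one along $\mathcal N$. In particular, this holds for $S$, whose accuracy from the posterior is $1/2$.*

The starting point is the calibrated example of Anonymous (2026, Proposition 1), in which averaging a posterior over small bins produces a forecast that identifies an independent bit. We regard such a forecast as the true posterior of a second population. There the task requires the bit, so a consistent learner must eventually release it.

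Once that sample size is fixed, we restore the variation within each bin at a scale that the sample cannot resolve. The learner behaves almost as before, while the posterior is again independent of the bit. The modification is small in $L^1$, so it can be repeated at ever larger sample sizes. Appendix A.3 carries out the repetition with Baire's theorem.

### 3.2 Minimax formulation for convex models

A holder may be willing to assume that $f$ belongs to a class $\mathcal F$. Call a measurable set $B$ *tame* if $\{f1_B:f\in\mathcal F\}$ is totally bounded in $L^1(\mu)$, and put

$$\kappa(\mathcal F)=1-\sup\{\mu(B):B\text{ is tame}\}.$$

**Theorem 3 (Exact asymptotic disclosure).** *Let $\mu$ be arbitrary, and let $\mathcal F$ be a nonempty convex class of binary posteriors that is closed in $L^1(\mu)$. Over all learners consistent at every member of $\mathcal F$,*

$$\min_{(K_N)}\ \sup_{f\in\mathcal F}\ \limsup_{N\to\infty}\ \mathbb E_fL(K_N,f)=\kappa(\mathcal F).\tag{4}$$

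*For each such learner, the populations at which the limit superior is at least $\kappa(\mathcal F)$ are dense in $\mathcal F$.*

The population in (4) stays fixed as $N$ grows, although the decision problem may change. The theorem gives a characterization of when both costs can vanish.

**Corollary 4 (A regret bound is necessary).** *For a class as in Theorem 3, the following are equivalent.*

1. *Some learner has expected regret and expected excess disclosure tending to zero at each $f\in\mathcal F$.*
2. *The class $\mathcal F$ is compact in $L^1(\mu)$.*
3. *Some learned forecasts $q_N$ satisfy $\sup_{f\in\mathcal F}\mathbb E_f\mathbb E\,\mathrm{kl}(f(X)\|q_N(X))\to0$.*

Functions with a fixed Lipschitz constant on a compact metric space have $\kappa=0$. If $\mu$ is nonatomic and we leave these functions unrestricted on one subgroup, $\kappa$ is the mass of that subgroup. Linear structure alone offers no protection. Let $X=(X_1,X_2,\ldots)$ consist of independent fair signs, and consider

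$$f(x)=\tfrac12+\sum_j\beta_jx_j,\qquad\sum_j|\beta_j|\le\tfrac14.$$

The coordinates converge weakly to zero and have absolute value one, so no set of positive mass is tame. Hence $\kappa=1$, the largest value that disclosure can take.

### 3.3 Slowly vanishing noise

Choose increasing tame sets whose masses approach $1-\kappa$. On each of them, a histogram forecast converges at a rate that is uniform over $\mathcal F$. Add uniform noise whose width tends to zero more slowly than each of these countably many rates. The release is consistent, and (3) shows that only the remaining mass $\kappa$ contributes to disclosure in the limit. Appendix A.4 gives the construction.

### 3.4 Why no consistent learner does better

Let $W$ be the set of remaining records. On every part of $W$, some sequence in $\mathcal F$ oscillates without converging. Its distant terms look like their weak limit to a learner with a fixed sample size. To an observer of the posterior, they act like added noise.

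We build one posterior as a convex combination of infinitely many such terms, with weights $1/(l(l+1))$. At stage $i$, the first $i$ terms have been chosen. Replacing the others by their weak limits gives a population $f_i\in\mathcal F$. By consistency, there is a sample size at which the release locates $f_i(X)$ very precisely. We choose all later terms to be nearly invisible at that sample size.

The difficulty is to show that the final posterior does not also locate $f_i(X)$. A sum of discrete terms can reveal every summand through its digits. With our polynomially decaying weights, however, the noise represented by the later terms has a density. This conceals the precise value of $f_i(X)$. It also turns weak convergence into convergence in total variation, so the concealment survives all later choices. The release therefore succeeds on almost all of $W$, and the posterior on almost none of it. Appendix A.5 gives the proof.

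## 4 TWO LABELS PER RECORD

### 4.1 Measuring forecast error

Suppose the holder also has $n$ independent records, each with labels $Y,Y'$ that are independent Bernoulli($f(X)$) given $X$. For a forecast $q$ fitted on the singly labeled records,

$$\mathbb E[(Y-q(X))(Y'-q(X))]=\|f-q\|_2^2.\tag{5}$$

This familiar identity lets the holder measure the error that determines the noise width.

**Proposition 5 (A second label suffices).** *Let $N,n\to\infty$ at any relative rate. There is a learner with a certificate $c$ of level $1/n$ such that, for every $f$, the certificate, regret, and excess disclosure all tend to zero in probability.*

The holder turns (5) into an upper confidence bound $b$ and adds uniform noise of half-width $b^{1/6}$ (Appendix A.6). A vanishing fraction of repeated labels therefore reduces the value in (4) to zero for every class.

### 4.2 The sharp cost of a certificate

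Allow any finite number $N=N(n)$ of singly labeled records. A certificate has *asymptotic level* $\alpha\in(0,1)$ if

$$\limsup_{n\to\infty}\ \sup_fP_f\{L(K,f)>c\}\le\alpha.$$

At a population $f_0$, we measure its cost by $M_n=\max\{U(K,f_0),c\}$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 6 (Sharp certified tradeoff).** *Fix $\eta\in(0,1/2)$, and let $f_0$ take values in $[\eta,1-\eta]$.*

*(a) Suppose $f_0(X)$ has a lower semicontinuous density. Every learner with a certificate of asymptotic level $\alpha$ satisfies*

$$\limsup_{n\to\infty}P_{f_0}\{M_n\le t\,n^{-1/6}\}\le\Phi(24t^3-z_\alpha)\qquad\text{for all }t>0.\tag{6}$$

*(b) Let $q$ be any forecast with values in $[\eta,1-\eta]$, fitted on the singly labeled records. The procedure below has asymptotic level $\alpha$. If $\sqrt n\,\|q-f_0\|_2^2\to0$ in probability under $f_0$, then*

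$$n^{1/6}M_n\ \Longrightarrow\ \left(\frac{(G+z_\alpha)_+}{24}\right)^{1/3},\qquad G\sim\mathcal N(0,1),$$

*so it attains (6) for every $t$.*

Let $\bar D$ be the average over the $n$ pairs of

$$D=\frac{(Y-q(X))(Y'-q(X))}{q(X)(1-q(X))}.$$

If $\bar D>n^{-1/3}$, release a constant and set $c=0$. Otherwise put

$$\hat\chi=\Big(1+\frac1{\log n}\Big)\max\Big\{\bar D+\frac{z_\alpha}{\sqrt n},\frac1n\Big\},\qquad c=\Big(\frac{\hat\chi}{24}\Big)^{1/3},\qquad\tau=\sqrt{3c/2}.\tag{7}$$

Release $\theta(q(X))$ plus uniform noise on $[-\tau,\tau]$, where $\theta(q)=\arcsin\sqrt q$. This is the angular mechanism of Anonymous (2026) with an estimated width.

For the lower bound, a hidden fair sign moves the posterior by about $\delta$ in the angular coordinate. Single labels cannot detect it, and pairs detect it only through a correlation of $4\delta^2$. When $\delta^2$ has order $n^{-1/2}$, a valid certificate must allow for this latent posterior. Doing so costs every encoder at least $(1-o(1))(\delta^2/6)^{1/3}$. The argument applies even to a learner designed with knowledge of $f_0$. Appendices A.7 and A.8 prove the theorem.

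## 5 RELATED WORK

**Overlearning and least privilege.** Song & Shmatikov (2020) demonstrate overlearning empirically. Zhao et al. (2020) bound the accuracy lost by hiding a specified attribute that is associated with the label. In Theorem 2, the attribute is independent of both label and posterior. Stadler et al. (2024) prove a tradeoff for maximal leakage conditional on the label. Sevetlidis (2026) identifies the posterior as the minimal sufficient representation under log loss when the population is known. The closest work is Anonymous (2026), from which we take the disclosure criterion, the calibrated example, and angular noise. Its minimax theorem concerns channels applied to a forecast with a given regret bound. Ours concern arbitrary learned encoders without that bound. Proposition 1 shows that the posterior and label baselines coincide for distribution-free certificates from single labels.

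**Distribution-free limits.** Consistent classifiers and estimates of Bayes error can converge arbitrarily slowly (Devroye, 1982; Antos et al., 1999). Distribution-free confidence intervals for a noisy binary posterior cannot shrink to zero length on nonatomic populations (Barber, 2020). Jacobs (2026) observes that the joint law of a calibrated forecast and its label does not identify the information behind the forecast. We use the same principle that fine variation can be hidden from a sample. These results concern what can be estimated or certified. Theorems 2 and 3 also require an upper bound on what the exact posterior reveals, preserved through infinitely many modifications. Weak topologies and category arguments in statistics go back to Le Cam & Schwartz (1960) and Freedman (1965). We also use purification in the sense of Dvoretzky et al. (1951), Young measures (Valadier, 1990), and the Fourier method for infinite convolutions (Jessen & Wintner, 1935).

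**Repeated labels and confidence bounds.** Repeated observations of an input permit inference that single observations do not (Lee & Barber, 2021). Johnson et al. (2024) and Ahdritz et al. (2025) use multiple labels to separate forecast error from label noise, and Proposition 5 is a direct application of that idea. The scale $n^{-1/4}$ of our hidden perturbation is familiar from honest confidence regions (Li, 1989). Lemma A6 adapts the shift argument of Anonymous (2026), which builds on Awan & Ramasethu (2024), to disclosure averaged over one population.

## 6 DISCUSSION

Theorems 2 and 3 concern learners whose regret tends to zero, and they establish disclosure along subsequences. Adding noise of fixed width to a consistent forecast gives vanishing disclosure at a generally positive prediction cost. By Proposition 1, single labels still cannot certify that disclosure has become small without assumptions on the population.

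Both convexity and binary labels matter in Theorem 3. For nonatomic $\mu$, the nonconvex class of $\{0,1\}$-valued posteriors has $\kappa=1$, yet thresholding a consistent forecast makes both costs vanish. With three classes, one class probability could identify the record, and there would be no excess disclosure whatever the other two are. We leave characterizations for these cases open.

The second label must be independent of the first given the record. Independent readings of one image by randomly chosen graders fit this model when the target is a grader's judgment. Two measurements of one patient's outcome generally do not. The required number of pairs can also be large. At $\alpha=0.05$, the leading term for the optimal median cost is $0.41\,n^{-1/6}$. It reaches $0.1$ at about $4{,}700$ pairs and $0.05$ at about $300{,}000$ pairs.

## 7 CONCLUSION

Measuring disclosure against the posterior does not by itself make least privilege learnable. With one binary label per record and a nonatomic record distribution, every universally consistent learner overlearns on some population. In a closed convex model, the unavoidable disclosure is exactly $\kappa$, which vanishes only when a uniform regret bound is available. Conditionally independent label pairs supply the missing information and make both consistent prediction and certified disclosure possible.

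## A PROOFS

### A.1 Weak convergence and latent posteriors

For uniformly bounded functions, write $f_j\rightharpoonup f$ if $\int bf_j\,d\mu\to\int bf\,d\mu$ for every $b\in L^1(\mu)$. Let $\mathcal P_1,\mathcal P_2,\ldots$ be increasing finite partitions that generate the Borel sets. By martingale convergence, $\mathbb E[b\mid\mathcal P_j]\to b$ in $L^1$.

We use two facts about regret. Pinsker's inequality gives

$$U(K,f)\ge2\,\mathbb E\big(Q^\star-\mathbb E[Q^\star\mid R]\big)^2.\tag{8}$$

Also, $U(K,f)=\mathbb EH(\mathbb E[Q^\star\mid R])-\mathbb EH(Q^\star)$, where the binary entropy $H$ is uniformly continuous. A learner is therefore consistent whenever some function of its release converges to $Q^\star$ in probability.

Write $P_Q$ for the law of the training data and seed under a latent posterior $Q$. The labels of one record share the same draw of $Q$.

**Lemma A1.** *Fix the sample sizes. Suppose $f_j\rightharpoonup\mathbb E[Q\mid X]$ and, if some records have two labels, $f_j^2\rightharpoonup\mathbb E[Q^2\mid X]$. Then $\mathbb E_{f_j}\Psi\to\mathbb E_Q\Psi$ for every bounded measurable function $\Psi$ of the data and seed.*

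*Proof.* Let $\lambda$ be the finite product measure formed from $\mu$ for each record, counting measure for each label, and the law of the seed. The density of $P_{f_j}$ with respect to $\lambda$ lies in $[0,1]$. For fixed labels, it is a product over records of polynomials in $f_j(x_i)$, each of degree equal to that record's number of labels. Each factor converges weakly to the corresponding factor for $P_Q$. The claim follows for product functions $\Psi$. Their linear span is dense in $L^1(\lambda)$, and the densities are uniformly bounded, so it follows for all $\Psi$. ∎

**Lemma A2.** *Let $\mu$ be nonatomic and $Q$ a latent posterior. There are functions $f_j$ such that $f_j(X)$ and $Q$ have the same conditional law on every cell of $\mathcal P_j$. They satisfy the hypotheses of Lemma A1. Moreover, for every learner and certificate at fixed sample sizes,*

$$P_Q\{L(K,Q)>c\}\le\sup_fP_f\{L(K,f)>c\}.\tag{9}$$

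*Proof.* Each cell of positive mass carries a uniform random variable. Define $f_j$ on the cell by applying the conditional quantile function of $Q$ to this variable. For $b\in L^1(\mu)$,

$$\sup_{|\varphi|\le1}\big|\mathbb E\,b(X)\varphi(f_j(X))-\mathbb E\,b(X)\varphi(Q)\big|\le2\,\|b-\mathbb E[b\mid\mathcal P_j]\|_1\to0.\tag{10}$$

Taking $\varphi(q)=q$ and $\varphi(q)=q^2$ gives the hypotheses of Lemma A1.

Fix $K$ and a problem $(C,u)$ in (2). By (10), the law of $(C(X),f_j(X))$ converges in total variation to that of $(C(X),Q)$. Hence the value of the baseline converges. A fixed rule $g$ applied to the release earns

$$\sum_{k,a}\mathbb E\big[1\{C(X)=k\}\,K_X(g=a)\,u((k,f_j(X)),a)\big],$$

which converges by (10) to its payoff under $Q$. Taking suprema gives $\liminf_jL(K,f_j)\ge L(K,Q)$.

Let $E=\{L(K,Q)>c\}$ and $E_j=\{L(K,f_j)>c\}$, viewed as sets of data and seeds. Every point of $E$ eventually belongs to $E_j$, so $\lambda(E\setminus E_j)\to0$. Lemma A1 now gives $P_{f_j}(E_j)\ge P_{f_j}(E)-\lambda(E\setminus E_j)\to P_Q(E)$. ∎

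### A.2 Proof of Proposition 1

The latent posterior $Q=Y_f$ generates the same singly labeled data as $f$. Thus (9) shows that the left supremum in the proposition is at least the right one.

Conversely, attributes $C(X)$ suffice to compute $L(K,f)$. An observer of $Q^\star$ can draw a Bernoulli($Q^\star$) variable, whose joint law with $X$ is that of $Y_f$. The posterior is therefore at least as valuable as the label for these attributes, and $L(K,f)\le L(K,Y_f)$.

For the last claim, fix a set $A$ of releases. Put $k(x)=K_x(A)$, $m_y=P(R\in A\mid Y=y)$, and $\varphi=1\{k(X)>m_Y\}$. For actions $a\in\{0,1\}$, use the payoff

$$u=\tfrac12+(a-\tfrac12)\big(\varphi-\mathbb E[\varphi\mid Y]\big)\in[0,1].$$

It has the form allowed in (2). Every rule based on $Y$ earns $1/2$. The rule $a=1\{R\in A\}$ earns $1/2+\mathbb E(k(X)-m_Y)_+$. Since $k(X)-m_Y$ has mean zero,

$$L(K,Y_f)\ge\tfrac12\,\mathbb E\big[Q^\star|k(X)-m_1|+(1-Q^\star)|k(X)-m_0|\big]\ge\tfrac12\,\mathbb E\min\{Q^\star,1-Q^\star\}\,|m_1-m_0|.$$

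Take the supremum over $A$. ∎

### A.3 Proof of Theorem 2

Choose $\mathcal P_1$ to be the partition by $S$, and ignore cells of zero mass. The set $\mathcal G$ is nonempty and closed in $L^1$, so it is a complete metric space.

Let $A_{N,m}(f)$ be the expected optimal accuracy of guessing the $\mathcal P_m$-cell of $X$ from the release of $K_N$. For a fixed encoder, this accuracy does not depend on $f$. Lemma A1 therefore shows that $A_{N,m}$ is continuous along weakly convergent sequences. Consequently,

$$O_m=\big\{f\in\mathcal G:\text{for some }N_0\ge m,\ A_{N,m}(f)>1-1/m\text{ for all }N\in[N_0,N_0^2]\big\}$$

is open in $\mathcal G$.

To prove density, fix $f\in\mathcal G$ and $\gamma\in(0,1)$. Choose $r\ge m$ so that $\bar f=\mathbb E[f\mid\mathcal P_r]$ satisfies $\|f-\bar f\|_1<\gamma$ and each value of $S$ contains at least two cells of $\mathcal P_r$. Assign distinct numbers $\beta_B\in[-1,1]$ to the cells, with $\sum_B\mu(B)\beta_B=0$ within each value of $S$. This is possible because the subspace defined by these two constraints lies in none of the hyperplanes $\beta_B=\beta_{B'}$.

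Define a latent posterior $Q$ as follows. Given a record in cell $B$, with probability $1-t$ draw $Q$ from the conditional law of $f(X)$ on $B$. With probability $t$, draw it from the density $2(1+\beta_B(q-1/2))$ on $[1/4,3/4]$. Then $Q$ is uniform and independent of $S$. Its conditional mean on $B$ is

$$g=(1-t)\bar f+t\,(1/2+\beta_B/48).$$

For all but finitely many $t$, these means are distinct. Choose such a $t\in(0,\gamma)$.

The function $g$ has finitely many values in $[1/4,3/4]$ and identifies the cell. Consistency at $g$ and (8) give $A_{N,m}(g)\to1$. Choose $N_0\ge m$ such that $A_{N,m}(g)>1-1/m$ for all $N\ge N_0$.

Apply Lemma A2 to $Q$. The resulting functions belong to $\mathcal G$ and satisfy $f_j\rightharpoonup g$, so $f_j\in O_m$ for large $j$. For $j\ge r$,

$$\|f_j-f\|_1\le\mathbb E|Q-\bar f(X)|+\|\bar f-f\|_1\le3\gamma.$$

Thus $O_m$ is dense, and Baire's theorem shows that $\bigcap_mO_m$ is a dense $G_\delta$ set.

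For $f$ in this intersection, let $\mathcal N$ be the union over $m$ of one interval $[N_0,N_0^2]$ witnessing $f\in O_m$. This set has upper density one. Since each interval is finite, the corresponding $m$ tends to infinity along $\mathcal N$. Every finite-valued $C$ agrees with a function of the $\mathcal P_m$-cell outside a set whose mass tends to zero. Its expected guessing accuracy therefore tends to one along $\mathcal N$. ∎

### A.4 The upper bound in Theorem 3

Write $\kappa=\kappa(\mathcal F)$. Finite unions of tame sets are tame, so there are increasing tame sets $B_m$ with $\mu(B_m)\to1-\kappa$. Choose the partitions so that $B_1,\ldots,B_j$ are unions of cells of $\mathcal P_j$. Let $j=j(N)\to\infty$ with $|\mathcal P_j|/N\to0$. On each cell $B$ of positive mass, set

$$q_N=\min\Big\{1,\frac1{N\mu(B)}\sum_{i=1}^NY_i1\{X_i\in B\}\Big\}.$$

A variance bound and Cauchy–Schwarz give $\mathbb E_f\|q_N-\mathbb E[f\mid\mathcal P_j]\|_1\le\sqrt{|\mathcal P_j|/N}$. Hence $\mathbb E_f\|q_N-f\|_1\to0$ for every posterior $f$.

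For $j\ge m$, we have $1_{B_m}\mathbb E[f\mid\mathcal P_j]=\mathbb E[f1_{B_m}\mid\mathcal P_j]$. Conditional expectations are contractions of $L^1$, so their convergence to the identity is uniform on totally bounded sets. For every $m$, it follows that

$$d_{N,m}=\sup_{f\in\mathcal F}\mathbb E_f\|(q_N-f)1_{B_m}\|_1\to0.$$

Put $\tau_N=N^{-1}+\sum_m2^{-m}\sqrt{d_{N,m}}$. Then $\tau_N\to0$, and $d_{N,m}/\tau_N\to0$ for each $m$. Release $q_N(X)$ plus uniform noise on $[-\tau_N,\tau_N]$. This learner is universally consistent. By (3),

$$\sup_{f\in\mathcal F}\mathbb E_fL(K_N,f)\le1-\mu(B_m)+\frac{d_{N,m}}{2\tau_N}.$$

Let $N\to\infty$ and then $m\to\infty$. ∎

### A.5 The lower bound in Theorem 3 and Corollary 4

Assume $\kappa>0$, and let $W$ be the complement of $\bigcup_mB_m$. Then $\mu(W)=\kappa$, and no subset of $W$ with positive mass is tame. Since $\mathcal F$ is closed and convex, it contains countable convex combinations and weak limits of its members.

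We use the compactness theorem for Young measures (Valadier, 1990). Every sequence of measurable functions into $[0,1]$ has a subsequence $(h^{(j)})$ and a probability kernel $\nu_x$ on $[0,1]$ such that

$$\int\Psi(x,h^{(j)}(x))\,\mu(dx)\to\iint\Psi(x,z)\,\nu_x(dz)\,\mu(dx)\tag{11}$$

for every bounded $\Psi$ that is measurable in $x$ and continuous in $z$. We say that the subsequence *generates* $\nu$. It converges weakly to the mean of $\nu_x$. Perturbations tending uniformly to zero do not change the generated kernel.

Let $w_l=1/(l(l+1))$ for $l\ge1$, so that $\sum_lw_l=1$.

**Lemma A3.** *There are kernels $\nu^1,\nu^2,\ldots$, each generated by a sequence in $\mathcal F$, with the following property. Let $Z_l\sim\nu^l_X$ be independent given $X$. For almost every $x\in W$ and every $i\ge0$, the conditional law of $\Xi_i=\sum_{l>i}w_lZ_l$ given $X=x$ has a continuous density $p_i(x,\cdot)$. The function $p_i$ is jointly measurable.*

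*Proof.* Let $B\subset W$ have positive mass. Some sequence in $\mathcal F$ has no Cauchy subsequence in $L^1(B)$. Pass to a subsequence generating a kernel $\nu$ with mean $g$. If $\nu_x$ were a point mass almost everywhere on $B$, then (11) with $\Psi=1_B(x)|z-g(x)|$ would give convergence in $L^1(B)$. Thus $\nu_x$ has positive variance on a subset of $B$ with positive mass.

Among countable families of kernels generated in $\mathcal F$, maximize the mass of the points of $W$ at which some member has positive variance. A countable union of families attains the supremum. By the preceding paragraph, this family covers almost all of $W$. Index it by $r=0,1,\ldots$, with repetitions if necessary, and let $\nu^l$ be member $r$ whenever $l$ is an odd multiple of $2^r$.

Fix $x$ at which member $r$ has variance $v>0$, and let $\varphi$ be its characteristic function. For independent draws $Z,Z'$ and $|s|\le1$,

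$$|\varphi(s)|^2=\mathbb E\cos(s(Z-Z'))\le1-2vs^2/3,$$

so $|\varphi(s)|\le e^{-vs^2/3}$. For large $|\xi|$, at least $2^{-r-2}\sqrt{|\xi|}$ indices $l>i$ in $[\sqrt{|\xi|},2\sqrt{|\xi|}]$ use member $r$. Each satisfies $1/6\le w_l|\xi|\le1$. The characteristic function of $\Xi_i$ given $X=x$ is therefore at most $\exp(-c_x\sqrt{|\xi|})$ in modulus for large $|\xi|$, with $c_x>0$. It is integrable, and Fourier inversion gives the required density. ∎

Call a function $g$ *diffuse* if $\mu(W\cap\{g=z\})=0$ for every $z$.

**Lemma A4.** *Let $\psi$ be measurable, $w>0$, $h\in\mathcal F$, and $t\in(0,1)$. There is $h'\in\mathcal F$ with $\|h'-h\|_\infty\le t$ such that $\psi+wh'$ is diffuse.*

*Proof.* Let $(e_m)_{m\ge1}$ be dense in $\mathcal F$. Suppose the sequence $(e_m(x)-h(x))_m$ were constant in $x$ on a subset of $W$ with positive mass. Every member of $\mathcal F$ would equal $h$ plus a constant on that set, making it tame. Thus the law of this sequence on $W$ has no atoms. For almost every pair $(x,x')\in W^2$, some $e_m-h$ takes different values at $x$ and $x'$.

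Draw independent uniform variables $\omega_m\in[0,1]$, and set

$$h'=h+t\sum_m2^{-m}\omega_m(e_m-h)\in\mathcal F.$$

For each pair as above, equality of $\psi+wh'$ at $x$ and $x'$ is a nontrivial affine equation in some $\omega_m$, and has probability zero. By Fubini's theorem, for almost every draw the set of pairs with equal values is null. The function $\psi+wh'$ is then diffuse. ∎

Given $h_1,\ldots,h_i\in\mathcal F$, define

$$\psi_i=\sum_{l\le i}w_lh_l,\qquad Q_i=\psi_i(X)+\Xi_i,\qquad f_i(X)=\mathbb E[Q_i\mid X].$$

The function $f_i$ belongs to $\mathcal F$, because the mean of each $\nu^l$ does. For finite-valued $C$, let $\Lambda_i^C$ be the law of $(C(X),Q_i)$ restricted to the event $X\in W$. We write $\|\cdot\|$ for the total variation norm of a signed measure.

**Lemma A5.** *Fix $h_1,\ldots,h_{i-1}$, and let $h_i$ run through a sequence generating $\nu^i$. Then $f_i\rightharpoonup f_{i-1}$, and $\|\Lambda_i^C-\Lambda_{i-1}^C\|\to0$ for every finite-valued $C$.*

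*Proof.* The first claim follows from $f_i-f_{i-1}=w_i(h_i-\mathbb E[Z_i\mid X])$. The density of $\Lambda_i^C$ at $(k,q)$ is

$$\int_{W\cap\{C=k\}}p_i\big(x,q-\psi_{i-1}(x)-w_ih_i(x)\big)\,\mu(dx).$$

Truncate the integrand, apply (11), and remove the truncation by monotone convergence. The limit inferior is at least

$$\int_{W\cap\{C=k\}}\int p_i\big(x,q-\psi_{i-1}(x)-w_iz\big)\,\nu_x^i(dz)\,\mu(dx),$$

which is a density of $\Lambda_{i-1}^C$. By dominated convergence, the positive part of $\Lambda_{i-1}^C-\Lambda_i^C$ has mass tending to zero. Both measures have mass $\kappa$, so the norm tends to zero. ∎

*Proof of the lower bound.* Fix a learner consistent on $\mathcal F$. We inductively choose $h_i$, a problem $(C_i,u_i)$, and a sample size $N_i$. For any posterior $f$, let

$$A_i(f)=\mathbb E_fV_{u_i}(C_i(X);R),$$

where $R$ is the release of $K_{N_i}$. By Lemma A1, $A_i$ is continuous along weakly convergent sequences. Stage $i$ has three steps.

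**Choosing the next term.** Take a sequence in $\mathcal F$ generating $\nu^i$. By Lemma A4, perturb its $j$th member by at most $1/(j+1)$ so that using it as $h_i$ makes $f_i$ diffuse. By Lemma A5, a sufficiently late member satisfies

$$|A_m(f_i)-A_m(f_{i-1})|\le2^{-i},\qquad\|\Lambda_i^{C_m}-\Lambda_{i-1}^{C_m}\|\le2^{-i}\qquad\text{for all }m<i.\tag{12}$$

Choose this member as $h_i$.

**Choosing the decision problem.** For $\rho>0$, let $C_i=\lfloor f_i/\rho\rfloor$ on $W$, and give $C_i$ a separate symbol outside $W$. The actions are $0,\ldots,\lfloor1/\rho\rfloor$. The payoff $u_i$ is one if $X\in W$ and $|C_i(X)-a|\le1$, and zero otherwise. Then

$$V_{u_i}(C_i(X);Q_i)=\int\max_a\int_{W\cap\{|C_i-a|\le1\}}p_i(x,q-\psi_i(x))\,\mu(dx)\,dq.$$

Since $f_i$ is diffuse, the largest mass of the inner integration sets tends to zero with $\rho$. The integral of $p_i(x,q-\psi_i(x))$ over $W\times\mathbb R$ is $\kappa$. For almost every $q$, the maximum therefore tends to zero by absolute continuity of the integral. Dominated convergence lets us fix $\rho$ with

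$$V_{u_i}(C_i(X);Q_i)\le1/i.\tag{13}$$

**Choosing the sample size.** Under $f_i$, consider the action $\lfloor\mathbb E[f_i(X)\mid R]/\rho\rfloor$. By consistency and (8), its expected payoff tends to $\mu(W)=\kappa$. Choose $N_i$, larger than all earlier sample sizes, with

$$A_i(f_i)\ge\kappa-1/i.\tag{14}$$

Now put $f=\sum_lw_lh_l\in\mathcal F$. Both $|Q_i-f(X)|$ and $|f_i-f|$ are at most $1/(i+1)$. Fix $m$. Continuity of $A_m$, together with (12) and (14), gives

$$A_m(f)\ge\kappa-1/m-2^{-m}.$$

The measures $\Lambda_i^{C_m}$ converge weakly to the law of $(C_m(X),f(X))$ restricted to $W$. By (12) they are Cauchy in norm, so this limit is within $2^{-m}$ of $\Lambda_m^{C_m}$ in norm. The payoff vanishes outside $W$, and (13) gives

$$V_{u_m}(C_m(X);f(X))\le1/m+2^{-m}.$$

Subtracting yields $\mathbb E_fL(K_{N_m},f)\ge\kappa-2/m-2^{1-m}$, which proves (4).

For density, fix $f_\circ\in\mathcal F$ and $t\in(0,1)$. The subclass $(1-t)f_\circ+t\mathcal F$ is closed and convex, has the same tame sets as $\mathcal F$, and lies within distance $t$ of $f_\circ$. Apply the construction to this subclass. ∎

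*Proof of Corollary 4.* Statement 1 implies $\kappa=0$ by Theorem 3. There are then tame sets with arbitrarily small complements, so $\mathcal F$ is totally bounded and hence compact.

Under statement 2, take $B_m$ to be the whole space in Appendix A.4. The histogram has expected $L^1$ error at most some $d_N\to0$, uniformly on $\mathcal F$, where we may take $d_N>0$. For large $N$, clip it to $[s,1-s]$ with $s=\sqrt{d_N}$. The inequality $\mathrm{kl}(p\|q)\le(p-q)^2/(q(1-q))$ bounds its expected regret by $2(d_N+s^2)/(s(1-s))\to0$. This is statement 3.

Under statement 3, let $\epsilon_N\to0$ be a positive uniform regret bound. Pinsker's inequality gives $\mathbb E_f\|q_N-f\|_1\le\sqrt{\epsilon_N/2}$. Uniform noise of half-width $\epsilon_N^{1/6}$ gives statement 1 by (3). ∎

### A.6 Proof of Proposition 5

Let $q$ be the histogram forecast of Appendix A.4, for any generating sequence of partitions. Let $\bar Z$ be the average of the products in (5), and put $b=\bar Z_++\sqrt{2\log n/n}$. Release $q(X)$ plus uniform noise of half-width $b^{1/6}$, with $c=b^{1/3}/2$.

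The products lie in $[-1,1]$. Hoeffding's inequality gives $\|f-q\|_2^2\le b$ with probability at least $1-1/n$. On this event, (3) gives $L(K,f)\le\sqrt b/(2b^{1/6})=c$. Since $\|f-q\|_2\to0$ in probability, so does $b$. The release therefore converges to $Q^\star$ in probability, and all three claims follow. ∎

### A.7 The cost of a hidden sign

**Lemma A6.** *Let $f_0$ satisfy the assumptions of Theorem 6(a). For a fair sign $\sigma$ independent of $X$, put*

$$Q_\delta=f_0(X)+2\delta\sigma\sqrt{f_0(X)(1-f_0(X))}.$$

*As $\delta\downarrow0$,*

$$\inf_K\max\{U(K,f_0),L(K,Q_\delta)\}\ge(1-o(1))(\delta^2/6)^{1/3}.$$

*Proof.* The angle $T=\theta(f_0(X))$ has a lower semicontinuous density $p$ supported in a compact interval $J\subset(0,\pi/2)$. Let $\bar K_t$ be the law of $R$ given $T=t$, with expectation $\mathbb E_t$. Taylor's theorem gives

$$\mathrm{kl}(\sin^2t\,\|\sin^2y)=2(t-y)^2+O(|t-y|^3)\tag{15}$$

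uniformly on compact subintervals of $(0,\pi/2)$.

Fix $\gamma\in(0,1)$. By lower semicontinuity, the lower step approximations to $p$ on dyadic partitions increase to $p$ almost everywhere. We can therefore choose finitely many disjoint intervals $I\subset J$ and constants $0<p_I\le\inf_Ip$ with $\sum_Ip_I|I|\ge1-\gamma$. Take them short enough that (15) is at least $(2-\gamma)(t-y)^2$ on the closure of each. All error terms below are uniform in $K$.

**Regret.** Let $y_I(R)$ be the point in the closure of $I$ nearest to $\theta(\mathbb E[f_0(X)\mid R])$. When $T\in I$, this projection can only reduce the loss. Thus

$$U(K,f_0)\ge(2-\gamma)\sum_Ip_I\int_I\mathbb E_t(t-y_I)^2\,dt.\tag{16}$$

**Disclosure.** We have $\theta(Q_\delta)=\phi_\sigma(T)$, where

$$\phi_\pm(t)=\theta(\sin^2t\pm\delta\sin2t)=t\pm\delta+O(\delta^2),\qquad\phi_\pm'=1+O(\delta)$$

near $J$. The map $\zeta=\phi_-^{-1}\circ\phi_+$ satisfies $\zeta(t)=t+2\delta+O(\delta^2)$ and $\zeta'=1+O(\delta)$. If $C(X)$ rounds $T$ to a grid of spacing $\delta/2$, then $(C(X),Q_\delta)$ determines $\sigma$ for small $\delta$.

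Let $v_\sigma(s)$ be the joint density of $(\theta(Q_\delta),\sigma)$, and put $v=\min(v_+,v_-)$. Pay $v(s)/v_\sigma(s)$ for a correct guess of $\sigma$. Every guess based on $s$ earns $\int v$. The best guess based on $(s,R)$ earns

$$\int v(s)\Big[1+\mathrm{TV}\big(\bar K_{\phi_+^{-1}(s)},\bar K_{\phi_-^{-1}(s)}\big)\Big]ds.$$

Its decision region can be approximated in probability by finite unions of measurable rectangles. For such a region, $R$ selects one of finitely many functions from $s$ to a guess. Take these functions as the actions. This defines a problem allowed in (2), in which the recipient observes only $R$ and the baseline still earns $\int v$.

Substitute $s=\phi_+(t)$, and put $I'=\{t\in I:\zeta(t)\in I\}$. We obtain

$$L(K,Q_\delta)\ge\big(\tfrac12-O(\delta)\big)\sum_Ip_I\int_{I'}\mathrm{TV}(\bar K_t,\bar K_{\zeta(t)})\,dt.\tag{17}$$

**Combining the costs.** Let $\tau^3=3\delta/4$, and define

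$$\Gamma(e)=\int_{-\infty}^e(\tau^2-z^2)_+\,dz.$$

Then $0\le\Gamma\le\delta$. Its derivative is bounded by $\tau^2$ and is $2\tau$-Lipschitz. For all $y$,

$$\Gamma(\zeta(t)-y)-\Gamma(t-y)\ge2\delta\big(\tau^2-(t-y)^2\big)-O(\delta^2).$$

Put $F(t)=\mathbb E_t\Gamma(t-y_I)\in[0,\delta]$. Take $\mathbb E_t$ in the last inequality, and replace $\bar K_t$ by $\bar K_{\zeta(t)}$ in its first term. This gives

$$2\delta\big(\tau^2-\mathbb E_t(t-y_I)^2\big)\le F(\zeta(t))-F(t)+\delta\,\mathrm{TV}(\bar K_t,\bar K_{\zeta(t)})+O(\delta^2).$$

The sets $I'$ and $\zeta(I')$ each omit length $O(\delta)$ from $I$. A change of variables therefore gives $\int_{I'}[F(\zeta(t))-F(t)]\,dt=O(\delta^2)$. Integrating over $I'$ and dividing by $2\delta$,

$$\tau^2|I|\le\int_I\mathbb E_t(t-y_I)^2\,dt+\tfrac12\int_{I'}\mathrm{TV}(\bar K_t,\bar K_{\zeta(t)})\,dt+O(\delta).$$

Multiply by $p_I$, sum over $I$, and apply (16) and (17):

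$$(1-\gamma)\tau^2\le\frac{U(K,f_0)}{2-\gamma}+(1+O(\delta))L(K,Q_\delta)+O(\delta).$$

Since $\delta=o(\tau^2)$ and $\gamma$ is arbitrary, the larger cost is at least $(1-o(1))\,2\tau^2/3$. Finally, $2\tau^2/3=(\delta^2/6)^{1/3}$. ∎

### A.8 Proof of Theorem 6

**Lower bound.** Fix $t'>t$, and choose $\delta$ by $(\delta^2/6)^{1/3}=t'n^{-1/6}$. Let $E_n$ be the set of data and seeds on which $\max\{U(K,f_0),c\}\le tn^{-1/6}$. For large $n$, Lemma A6 implies $L(K,Q_\delta)>c$ throughout $E_n$. The measure $\mu$ is nonatomic because $f_0(X)$ has a density. Thus (9) gives

$$P_{Q_\delta}(E_n)\le\alpha+o(1).$$

Singly labeled records have the same law under $Q_\delta$ and $f_0$. For a pair, the probabilities of $(1,1)$ and $(0,0)$ each increase by $4\delta^2f_0(1-f_0)$, and the other two decrease by that amount. With $D_i$ computed using $q=f_0$, the likelihood ratio is

$$\ell_n=\prod_{i=1}^n\big(1+hD_i/\sqrt n\big),\qquad h=4\delta^2\sqrt n=24t'^3.$$

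Under $f_0$, the $D_i$ are bounded with mean zero and variance one. Hence $\log\ell_n\Rightarrow hG-h^2/2$. For any $k>0$,

$$P_{f_0}(E_n)-kP_{Q_\delta}(E_n)\le\mathbb E_{f_0}(1-k\ell_n)_+\to\mathbb E\big(1-ke^{hG-h^2/2}\big)_+.$$

Choose $k$ so that the last integrand is positive exactly when $G<h-z_\alpha$. Its expectation is then $\Phi(h-z_\alpha)-k\alpha$. It follows that $\limsup_nP_{f_0}(E_n)\le\Phi(h-z_\alpha)$. Let $t'\downarrow t$.

**Validity of the certificate.** Condition on $q$, and let $f$ be arbitrary. Constants below depend only on $\eta$ and $\alpha$. The variable $D$ is bounded, and

$$\mathbb ED=\chi:=\mathbb E\frac{(f-q)^2}{q(1-q)},\qquad\mathbb ED^2=\mathbb E\Big(1+\frac{(f-q)(1-2q)}{q(1-q)}\Big)^2=1+O(\sqrt\chi).$$

If $\chi>2n^{-1/3}$, Chebyshev's inequality shows that the procedure releases a constant with probability $1-O(n^{-1/3})$. A constant has zero excess disclosure.

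If $\chi\le2n^{-1/3}$, the variance of $D$ tends uniformly to one. The Berry–Esseen theorem gives $\chi\le\bar D+z_\alpha/\sqrt n$ with probability $1-\alpha-o(1)$, uniformly in $f$ and $q$. Also,

$$|\theta(f)-\theta(q)|\le\frac{|f-q|}{2\sqrt{q(1-q)}}+O((f-q)^2).$$

This follows from Taylor's theorem when $|f-q|\le\eta/2$, and from boundedness otherwise. On the preceding event, for large $n$,

$$\mathbb E|\theta(f)-\theta(q)|\le\tfrac12\sqrt\chi\,\big(1+O(n^{-1/6})\big)\le\tfrac12\sqrt{\hat\chi}.$$

By (3) and (7), disclosure is at most $\sqrt{\hat\chi}/(4\tau)=c$. The certificate therefore has asymptotic level $\alpha$.

**Limiting cost.** At $f_0$, the accuracy assumption gives $\chi=o_P(n^{-1/2})$, so $\sqrt n\,\bar D\Rightarrow G$. The probability of releasing a constant tends to zero, and

$$n^{1/6}c\Rightarrow\big((G+z_\alpha)_+/24\big)^{1/3}.$$

The width $\tau$ tends uniformly to zero when $\bar D\le n^{-1/3}$. Using the decoder $\sin^2R$ in (15) gives

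$$U(K,f_0)\le2\tau^2/3+O(\tau^3+\chi)=c+o_P(n^{-1/6}).$$

Thus $n^{1/6}M_n$ and $n^{1/6}c$ have the same limit. ∎
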